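# When Does Probabilistic Smoothing Create Local Maxima? A Cubic Dimension Threshold for Student-t Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic smoothing is meant to remove local maxima, and recent work allows heavy-tailed product kernels and general monotone transforms. We ask whether it can create local maxima on a concave problem. We show that the surrogate has no spurious local maximum on the feasible set, for all concave problems in all dimensions, exactly when the kernel and the transform are both log-concave. For Student-$t_\nu$ kernels, spurious maxima first appear in dimension $\Theta(\nu^3)$, and their number can then grow exponentially, even for linear programs. Without the feasibility constraint, the Student surrogate has a single stationary point up to dimension $e^{c\nu}$ for large $\nu$, whereas a two-Gaussian kernel can already fail in the plane.

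## 1 Introduction

Smoothing methods replace an objective by a local average and run gradient ascent on the result. Xu (2025) amplified the objective before averaging it against a Gaussian. Jang et al. (2026) extended this scheme, under the name ProMoT, to products of symmetric unimodal kernels and to ratio-monotone transforms. Their stated aim is a surrogate with a unique maximizer that gradient ascent can reach. Their localization theorem concerns where stationary points lie under strong amplification, and it does not count them.

This suggests a basic test. A concave problem has no spurious local maxima. *Which kernels and transforms keep it that way?*

For a log-concave transform, every unimodal kernel passes in one dimension (Ibragimov, 1956), and every log-concave kernel passes in all dimensions (Prékopa, 1973). Neither result covers heavy-tailed product kernels in several dimensions.

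**Table 1.** Surrogate landscapes of concave problems under a log-concave transform. A trap is a local maximizer that is not global.

| Result | Kernel | Dimension | Landscape |
|---|---|---|---|
| Ibragimov | unimodal | $1$ | unimodal |
| Prékopa | log-concave | all | log-concave |
| Theorem 4.1 | not log-concave | large | $2^{\Omega(d)}$ traps possible on the feasible set |
| Theorem 4.2 | a two-Gaussian mixture | $2$ | trap possible on $\mathbb R^2$ |
| Theorem 4.7(a) | Student-$t_\nu$ | $d\le c\nu^3$ | one local maximizer on the feasible set |
| Theorem 4.7(b) | Student-$t_\nu$ | $d\ge C\nu^3$ | traps possible on the feasible set |
| Theorem 4.8 | Student-$t_\nu$, $\nu$ large | $d\le e^{c\nu}$ | one stationary point in $\mathbb R^d$ |

The contributions are these:

- We characterize the kernel–transform pairs that never create a trap on the feasible set of a concave problem.
- We determine, up to constants, the dimension at which Student kernels begin to create such traps.
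- We extend Ibragimov's theorem to product Student kernels in exponentially large dimension, and show that it fails for general product kernels in dimension two.

## 2 Related Work

**Unimodality of convolutions.** Saumard and Wellner (2014) survey the classical theory. A symmetric unimodal product kernel is a mixture of uniform laws on centered boxes. For a centrally symmetric problem, Anderson's theorem (1955) therefore makes the surrogate nonincreasing along rays from the center.

Without symmetry, the usual tool is power concavity (Brascamp and Lieb, 1976). O'Hara and Sakata (2020) apply it to Gauss and Poisson integrals, and Molchanov and Nagy (2026) to the measure of a translated convex body. Sakata (2016) obtains unique maximizers for radial kernels on special bodies. A product of two or more Student densities is neither radial nor quasi-concave, so these results do not apply.

**Gaussian mixtures.** Cordero-Erausquin, Fradelizi and Maurey (2004) control Gaussian measure under coordinatewise dilation by variance inequalities. Eskenazis, Nayar and Tkocz (2018) transfer this control to products of Gaussian scale mixtures. Both treat symmetric sets. Ammari (2026) shows that the dilation inequality can fail for a nonsymmetric set with a fixed center, and is restored by optimizing the center at each scale. In our problem all scales share one center.

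**Relation to the present work.** We borrow the idea of conditioning on Gaussian scales from this literature. Lemma 4.4 combines McCann's (1997) displacement concavity of entropy with a dilation argument akin to Fradelizi's (1997) centroid inequality. Lemma 4.6 is a drift argument in the spirit of Bakry et al. (2008). The counterexamples for feasible sets exploit Gauss's observation that a linear score characterizes the normal law, and they use the standard lifting of a power-concave weight to a convex body. We know of no earlier version of the characterization or of the dimension bounds.

## 3 Probabilistic Smoothing of Concave Problems

Fix an open interval $\mathcal I$. A *concave problem* consists of a compact convex set $\mathcal S\subset\mathbb R^d$ with nonempty interior and a continuous concave function $f:\mathcal S\to\mathcal I$. The ProMoT surrogate is

$$
G(\mu)=\int h(x)\prod_{i=1}^d\frac1\sigma\,p\Big(\frac{x_i-\mu_i}{\sigma}\Big)dx,\qquad h=g(\theta,f)\,\mathbf 1_{\mathcal S}.
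$$

Rescaling coordinates preserves concave problems, so we take $\sigma=1$. This also covers coordinatewise scales.

**Optimizing the surrogate.** Jang et al. run ascent over $\mathbb R^d$. Since the output should be feasible, we also consider maximizing $G$ over $\mathcal S$. A *trap on* a set $K$ is a local maximizer of $G|_K$ that is not a global one. A *KKT point on* a convex set $K$ is a point $\mu\in K$ with $\nabla G(\mu)\cdot(x-\mu)\le0$ for all $x\in K$.

### 3.1 A Motivating Example: Accumulated Bias

The following heuristic is made rigorous in Appendix B.7. Confine $N$ coordinates to a short interval with a skewed weight. At the best $\mu_j$, the weighted mean of the kernel's score vanishes. For a Gaussian kernel, the mean of $x_j-\mu_j$ then vanishes too. For a Student kernel it has order $1/\nu$.

Now add a coordinate constrained by $x_0\approx\kappa N^{-1/2}\sum_jx_j$. Its offset $x_0-\mu_0$ has order $\sqrt N/\nu$. When $N\asymp\nu^3$, this reaches the region $|z|\gtrsim\sqrt\nu$ where the kernel is log-convex. Write the mean offset as $-s\sqrt{\nu+1}$. For suitable constants, $-\frac2{\nu+1}\log G$ is, up to an additive constant, close to

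$$
U(s)=\frac{(s-6)^2}{10}+\log(1+s^2),\qquad U'(s)=\frac{(s-1)(s-2)(s-3)}{5(1+s^2)}. \tag{1}
$$

The wells at $s=1$ and $s=3$ give two local maxima.

## 4 Landscape Analysis

The following assumptions hold throughout.

**Assumption 1 (Kernel).** The density $p$ is even and $C^2$, with $p'(z)<0$ for $z>0$.

**Assumption 2 (Transform).** The map $g(\theta,\cdot):\mathcal I\to(0,\infty)$ is continuous and strictly increasing.

All examples of Jang et al. satisfy these on suitable intervals, taking exponent at least 2 for the generalized Gaussian.

### 4.1 Characterization of Trap-Free Smoothing

**Theorem 4.1.** *Fix $p$, $g$ and $\theta$. The surrogate has no trap on $\mathcal S$, for every concave problem in every dimension, if and only if $p$ and $g(\theta,\cdot)$ are log-concave.*

*If $p$ is not log-concave, there are $d_0$ and $\rho<1$, depending only on $p$, with the following property. For $d\ge d_0$ and $k=\lfloor d/d_0\rfloor$, there is a concave problem in $\mathbb R^d$ with affine objective for which $G$ has at least $2^k-1$ traps on $\mathcal S$, for every transform and every $\theta$. One trap has value at most $\rho^k\max_{\mathcal S}G$.*

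Appendix B.1 gives the proof. Among the examples of Jang et al., the theorem excludes exactly the Student kernels and the transforms $e^{\theta y^\alpha}$ with $\alpha>1$ (Appendix A).

*Remark.* The domains in the construction are thin. For a fixed transform and $\theta$, they also give traps for $f=y_0-\varepsilon|x-x^*|^2$, with any interior point $x^*$ and small $\varepsilon$. This is compatible with localization, which lets $\theta\to\infty$ for a fixed $f$.

**Theorem 4.2.** *Let $g(\theta,y)=e^{\theta y}$ with $\theta>0$. There are a mixture $p$ of two centered normal densities, a triangle $\mathcal S$ and a linear objective for which $G$ has a trap on $\mathbb R^2$.*

Appendix B.2 gives the proof. This kernel and transform meet all the assumptions that Jang et al. impose on them.

### 4.2 Critical Dimension of Student Kernels

Here $c,C$ denote positive absolute constants, and $n=\nu+1$. In the four lemmas, $n$ exceeds an absolute constant and $g(\theta,\cdot)$ is log-concave, so that $h$ is log-concave.

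Rescale so that $p(z)\propto(1+z^2/n)^{-n/2}$. With $a=3/4$, split $p$ into a core and a mixture of wide Gaussians:

$$
p\propto k_\circ+\int_0^ak_\alpha\frac{d\alpha}\alpha,\qquad k_\alpha(z)=\alpha^{n/2}e^{-\alpha(n+z^2)/2},\qquad k_\circ=\int_a^\infty k_\alpha\frac{d\alpha}\alpha .
$$

Put $\phi_\alpha=-\log k_\alpha$, $\phi_\circ=-\log k_\circ$, $\psi(z)=z-\phi_\circ'(z)$ and $R=k_a/k_\circ$.

**Lemma 4.3 (The core).** *We have $\frac14\le\phi_\circ''\le2$, $|\psi'(z)|\le C(1+z^2)/n$ and $z\psi(z)\le z^2/4$. For $|z|\ge1$, we have $z\psi(z)\ge c\min(z^4/n,z^2)$. For an absolute $c_0>0$,*

$$
(R')^2\le C\sqrt n\,R,\qquad R(z)\le Ce^{-c_0n}+Cz^2\mathbf 1\{z^2>n/10\}.
$$

A *state* $\omega\in((0,a]\cup\{\circ\})^d$ selects one piece in each coordinate. Let $A=A(\omega)$ be the set of wide coordinates, and write $\alpha_i=\omega_i$ for $i\in A$. Let $o$ be the state with $A=\emptyset$. Define

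$$
\Phi_\omega(z)=\sum_i\phi_{\omega_i}(z_i),\qquad G_\omega(\mu)=\int h(x)e^{-\Phi_\omega(x-\mu)}dx .
$$

Translate the point under study to $\mu=0$. Let $\Pi$ be the law on states with density proportional to $G_\omega(0)$ with respect to $(d\alpha/\alpha+\delta_\circ)^{\otimes d}$. Let $\mathbb E_\omega$ denote expectation under $\pi_\omega\propto he^{-\Phi_\omega}$. For a unit vector $b$, set

$$
m(\omega)=\mathbb E_\omega z,\qquad F(\omega)=\mathbb E_\omega\nabla\Phi_\omega=\nabla\log G_\omega(0),\qquad \Delta(\omega)=-\partial_b^2\log G_\omega(0).
$$

Differentiating the mixture gives

$$
\bar F:=\mathbb E_\Pi F=\nabla\log G(0),\qquad \partial_b^2\log G(0)=\operatorname{Var}_\Pi(b\cdot F)-\mathbb E_\Pi\Delta. \tag{2}
$$

We must show that the variance is the smaller term. Given three states $\omega,\omega',\omega''$ and a vector function $\xi$ of the state, use primes to indicate the state and write

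$$
\mathcal C_i(\xi)=F_i(\xi_i-\xi_i')+F_i'(\xi_i'-\xi_i'')+F_i''(\xi_i''-\xi_i).
$$

**Lemma 4.4 (Approximate cyclic monotonicity).** *Let $J\supseteq A\cup A'\cup A''$ and $v_i(\omega)=\operatorname{Var}_\omega\psi(z_i)$. Then*

$$
\text{(i)}\ \ \sum_{i=1}^d\mathcal C_i(m)\le3|J|+\tfrac12\sum_{i\notin J}(v_i+v_i'+v_i''),\qquad\text{(ii)}\ \ \sum_{i\in J}\mathcal C_i(m)\le3|J|.
$$

Fix a small absolute $\varepsilon_0>0$ and consider two cases:

- **(K)** The origin is a KKT point on $\mathcal S$, and $\eta:=d/n^2\le\varepsilon_0n$.
- **(S)** $\nabla G(0)=0$, and $\eta:=de^{-c_0n}\le1$.

**Lemma 4.5 (Displacement bound).** *In either case, with $C$ independent of $\varepsilon_0$, every state satisfies*

$$
Q(\omega):=\sum_{i\in A}\alpha_im_i^2+\sum_{i\notin A}m_i^2\,\mathbf 1\{m_i^2>n/40\}\le C(|A|+\eta).
$$

**Lemma 4.6.** *In either case, $\nabla^2\log G(0)$ is negative definite.*

Appendices B.3–B.6 give the proofs. Lemma 4.5 has to cover every state, however unlikely, because rare states can dominate both terms in (2).

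**Theorem 4.7.** *Let $p$ be the Student-$t_\nu$ density, with $\nu\ge1$.*

*(a) If $d\le c\nu^3$ and $g(\theta,\cdot)$ is log-concave, then for every concave problem $G$ has exactly one KKT point on $\mathcal S$. Projected gradient ascent on $\log G$, with a small enough constant step, converges to it from every starting point in $\mathcal S$.*

*(b) The second part of Theorem 4.1 holds with $d_0\le C\nu^3$ and with $\mathcal S$ a polytope.*

Appendix B.7 gives the proof. Part (a) places no condition on $\theta$, $\sigma$, the size of $\mathcal S$ or the conditioning of $f$.

### 4.3 Stationary Points of the Unconstrained Surrogate

**Theorem 4.8.** *Let $p$ be the Student-$t_\nu$ density with $\nu\ge C$, let $g(\theta,\cdot)$ be log-concave, and let $d\le e^{c\nu}$. For every concave problem, $G$ has exactly one stationary point in $\mathbb R^d$, and it is a nondegenerate global maximizer.*

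Appendix B.8 gives the proof. Thus for $C\nu^3\le d\le e^{c\nu}$, under a log-concave transform, traps on $\mathcal S$ can occur but must lie on $\partial\mathcal S$.

## 5 Conclusion

Log-concavity of the kernel and the transform is exactly what prevents traps on the feasible sets of all concave problems. Student kernels retain this guarantee up to dimension of order $\nu^3$, and no further. Our constants are far from practical, and we report no experiments. The unconstrained case is not fully settled: we do not know whether Theorem 4.8 holds in all dimensions, or for small $\nu$ such as the Cauchy kernel.

## Appendix A. Verification of Log-Concavity

The Gaussian, logistic, hyperbolic secant and generalized Gaussian kernels are log-concave. Student kernels are not.

Differentiating twice shows that $(y+c)^\theta$, $e^{\theta y}$, $(y+c)^\beta e^{\theta y}$ with $\beta\ge0$, and $\sinh\theta y$ are log-concave on their domains. The softplus $\log(1+e^{\theta y})$ is the running integral of a log-concave function, so it is log-concave. On $y>0$, the transform $e^{\theta y^\alpha}$ with $\alpha>0$ is log-concave exactly when $\alpha\le1$.

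## Appendix B. Proofs of Theoretical Results

We use three published results.

- **Prékopa.** Marginals and convolutions of log-concave functions are log-concave.
- **Brascamp–Lieb (BL).** If $\pi\propto he^{-\Phi}$ with $h$ log-concave and $\nabla^2\Phi\succ0$, then $\operatorname{Var}_\pi\Gamma\le\mathbb E_\pi[\nabla\Gamma^\top(\nabla^2\Phi)^{-1}\nabla\Gamma]$. The case of nonsmooth $h$ follows by approximation.
- **McCann.** Let $X,Y$ have compactly supported densities and be optimally coupled for the quadratic cost. Then the differential entropy $\operatorname{Ent}((1-t)X+tY)$ is concave in $t\in[0,1]$.

### B.1 Proof of Theorem 4.1

If $p$ and $g(\theta,\cdot)$ are log-concave, then so are $h$ and $G$, and there is no trap.

For the converse, say that a continuous function $H$ has a *barrier* if, for some continuous $\tau$,

$$
\max_{\tau=0}H<\max_{\tau\ge0}H<\max_{\tau\le0}H .
$$

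A maximizer over $\{\tau\ge0\}$ is then a trap. Barriers survive small uniform perturbations.

**Step 1: reduction to a weighted model.** Let $w\ge0$ be continuous and not identically zero on a compact interval $\mathcal J$, with $w^{1/q}$ concave for some integer $q\ge1$. For $u\in\mathcal J$, let

$$
L(u)=\log\int_{\mathcal J}w(x)p(x-u)\,dx .
$$

Let $z(u)$ be the random variable $x-u$, where $x$ has density proportional to this integrand, and let $M(u)=\mathbb Ez(u)$. For $\mu\in\mathcal J^N$, take independent summands and define

$$
H(\mu)=e^{\sum_jL(\mu_j)}\,\mathbb E\,p(Y),\qquad Y=\kappa N^{-1/2}\sum_jz(\mu_j). \tag{3}
$$

We claim that a barrier for $H$ implies the second part of the theorem, with $d_0=(q+1)N+1$. Put $\Sigma(x)=\kappa N^{-1/2}\sum_jx_j$ and consider the convex body

$$
K_\delta=\big\{(x,x_0,v):\ x\in\mathcal J^N,\ |x_0-\Sigma(x)|\le\delta,\ v_j\in[0,\delta w(x_j)^{1/q}]^q\big\}.
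$$

Take $f=y_0+x_0-\Sigma(x)$ with $y_0\in\mathcal I$. Two points of $K_\delta$ lying over $x$ and $\mu$ differ by $O(\delta)$ in $v$, and by $\Sigma(x-\mu)+O(\delta)$ in $x_0$. Since $p$ is positive and continuous, on $K_\delta$ we have

$$
G=(1+o(1))\,H(\mu)\,(\delta p(0))^{qN}\int_{-\delta}^\delta g(\theta,y_0+u)\,du\qquad(\delta\to0).
$$

The error is uniform in the point, in $g$ and in $\theta$, and the formula also holds for $g\equiv1$. So for small $\delta$ there is a trap with value at most $\rho\max_{K_\delta}G$, where $\rho<1$.

In dimension $d$, take the product of $k$ copies of $K_\delta$ and a cube, and let $f$ depend only on the first copy. Then $G$ factorizes. Choosing a trap or a global maximizer in each copy proves the claim. The remark after the theorem also follows, because there $g(\theta,f)$ is constant up to a factor $1+o(1)$.

**Step 2: a limit for $H$.** Let $\phi=-\log p$ and suppose $\phi''(z_*)<0$ with $z_*>0$. Take $\mathcal J=[-z_*-1,z_*+1]$ and $w_0(x)=e^{-x^2/2\varepsilon^2}$. Let $L_0,M_0$ belong to $w_0$, and let $\varsigma^2$ be the corresponding variance of $z(0)$.

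The function $e^{L_0}$ is a mixture of the functions $u\mapsto\int_{-r}^rp(x-u)dx$. Each has a unique maximum at $0$, with second derivative $2p'(r)<0$. Hence $L_0$ has a unique maximum at $0$, and $\ell:=-L_0''(0)>0$.

The odd functions $p'$ and $xp$ are not proportional on $\mathcal J$, since $\phi''(0)\ge0>\phi''(z_*)$. So for every $\beta\in\mathbb R$ there is an odd polynomial $\chi$ with

$$
\int_{\mathcal J} w_0\chi p'=0,\qquad\int_{\mathcal J} w_0\chi\,xp=\beta\int_{\mathcal J} w_0p .
$$

Set $w=w_0(1+\chi/\sqrt N)$. For large $N$ we have $(\log w)''<0$ on $\mathcal J$, so $w^{1/q}$ is concave for large $q$. Also $L'(0)=0$, $M(0)=\beta/\sqrt N$, and $(L,M)\to(L_0,M_0)$ in $C^2$. In particular $L(u)-L(0)\le-c'u^2$ for some $c'>0$ and all large $N$.

Let $t=N^{-1/2}\sum_j\mu_j$. We claim that the maximum of $He^{-NL(0)}$ at fixed $t$ converges, uniformly in $t$, to

$$
\Theta=e^{-\ell t^2/2}\,\tilde p(y),\qquad y=\kappa\beta+\kappa M_0'(0)t,\qquad\tilde p=p*\mathcal N(0,\kappa^2\varsigma^2).
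$$

Points with $|\mu|>K$ contribute at most $p(0)e^{-c'K^2}$, so it suffices to treat $|\mu|\le K$ for each fixed $K$. There $\mathbb EY=y+o(1)$ and $\operatorname{Var}Y\to\kappa^2\varsigma^2$ uniformly. The summands of $Y$ are $O(N^{-1/2})$, so Lindeberg's theorem gives $\mathbb Ep(Y)=\tilde p(y)+o(1)$.

Coordinates with $|\mu_j|>N^{-1/8}$ contribute $o(1)$ to $t$. Taylor's formula and Cauchy–Schwarz on the other coordinates give

$$
\sum_j\big(L(\mu_j)-L(0)\big)\le-\ell t^2/2+o(1).
$$

Equal coordinates attain this bound asymptotically, which proves the claim.

**Step 3: choice of parameters.** In terms of $y$,

$$
\log\Theta=-\tfrac\lambda2(y-\kappa\beta)^2+\log\tilde p(y),\qquad\lambda=\frac{\ell}{(\kappa M_0'(0))^2}>0 .
$$

Fix $\kappa$ with $\kappa^2>\phi''(0)/|\phi''(z_*)|$. As $\varepsilon\to0$, we have $\ell\to\phi''(0)$, $M_0'(0)\to-1$ and $\varsigma\to0$. So we can fix $\varepsilon$ with $(\log\tilde p)''(z_*)>\lambda$.

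Choose $\beta$ so that $z_*$ is a critical point of $\Theta$. It is then a strict local minimum, and $\Theta\to0$ at $\pm\infty$. Changing $\beta$ tilts $\Theta$ exponentially, so a small change makes the maxima on the two sides of $z_*$ unequal. Thus $\Theta$ has a barrier, and so does $H$ for large $N$.

**Step 4: the transform.** Suppose $\gamma=g(\theta,\cdot)$ is not log-concave. Then for some $\lambda$ and $y_1<y_2<y_3$, the function $\gamma(y)e^{\lambda y}$ is smaller at $y_2$ than at both $y_1$ and $y_3$. After a small change of $\lambda$, it has a barrier at $y_2$ on $[y_1,y_3]$. So does $\gamma w$, where $w(y)=(1+\lambda y/q)^q$ and $q$ is large.

Take $f=x/D$ on the convex body

$$
\big\{(x,v):x/D\in[y_1,y_3],\ v\in[0,\delta w(x/D)^{1/q}]^q\big\}.
$$

As $\delta\to0$, the normalized surrogate converges uniformly to the convolution of $\gamma w\mathbf 1_{[y_1,y_3]}$ with $Dp(D\,\cdot)$, evaluated at $x/D$. As $D\to\infty$, the three maxima defining the barrier converge to those of $\gamma w$. Hence there is a trap. ∎

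### B.2 Proof of Theorem 4.2

Use coordinates $t=(x_1+x_2)/\sqrt2$ and $s=(x_1-x_2)/\sqrt2$. Let $\varphi_D$ be the $\mathcal N(0,D^2)$ density. Take

$$
p\propto\varphi_D+\varepsilon\varphi_\tau,\qquad\mathcal S=\{0\le t\le T,\ |s|\le0.45\pi D^4\varepsilon^2t\},\qquad f=-t/\theta .
$$

Then $G$ is proportional to

$$
\varepsilon^{-2}h*(\varphi_D\otimes\varphi_D)+\varepsilon^{-1}h*(\varphi_D\otimes\varphi_\tau+\varphi_\tau\otimes\varphi_D)+h*(\varphi_\tau\otimes\varphi_\tau).
$$

Chords of $\mathcal S$ parallel to the original axes have length $O(\varepsilon^2)$. So the middle term is $O(\varepsilon)$, uniformly in $\tau$. As $\varepsilon\to0$, the first term converges uniformly to $e^{-s^2/2D^2}u(t)$, where

$$
u(t)=0.45D^2\int_0^Tre^{-r}e^{-(t-r)^2/2D^2}dr .
$$

Choose $\varepsilon$ small and then $\tau$ small. The maxima over $\{t\le\frac14\}$, $\{t=\frac14\}$ and $\{t\ge\frac14\}$ are then arbitrarily close to those of $\Theta(t)=e^{-t}\mathbf 1_{[0,T]}(t)+u(t)$.

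For $t<0$ we have $\Theta(t)\le\Theta(0)-1$. For large $T$ and then large $D$, the function $\Theta$ is uniformly close on $[0,1]$ to a constant plus

$$
e^{-t}-0.225(t-2)^2 .
$$

This expression is convex on $[0,\frac14]$. Its values at $0,\frac14,1$ are $0.1$, $0.0897\ldots$ and $0.1428\ldots$. Since $G$ vanishes at infinity, it has a barrier on $\mathbb R^2$ along $t=\frac14$. ∎

### B.3 Proof of Lemma 4.3

Fix $z$ and put $r=(n+z^2)/2$. Let $\alpha$ have density $k_\alpha(z)/(\alpha k_\circ(z))$ on $(a,\infty)$, with mean $\bar\alpha\ge a$ and variance $\varsigma^2$. Differentiating in $z$,

$$
\phi_\circ'=z\bar\alpha,\qquad\bar\alpha'=-z\varsigma^2,\qquad\phi_\circ''=\bar\alpha-z^2\varsigma^2,\qquad R'=z(\bar\alpha-a)R .
$$

Integration by parts in $\alpha$ gives $R\,u(a)=\mathbb E[(r\alpha-n/2)u-\alpha u']$. Taking $u=1$, $u=\alpha-\bar\alpha$ and $u=(\bar\alpha-\alpha)_+^2$ in turn,

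$$
r\bar\alpha=\tfrac n2+R,\qquad r\varsigma^2+R(\bar\alpha-a)=\bar\alpha,\qquad R(\bar\alpha-a)^2\le\big(R(\bar\alpha-a)+2\bar\alpha\big)\varsigma\le3\bar\alpha\varsigma. \tag{4}
$$

If $z^2\le n/10$, then $\partial_\alpha\log k_\alpha\ge n/180$ on $[a,0.9]$, so $R\le Ce^{-c_0n}$. Since $\bar\alpha$ decreases in $|z|$, (4) gives, for all $z$,

$$
1-z^2/n\le\bar\alpha\le1+1/n,\qquad R\le1+z^2,\qquad z^2\varsigma^2\le4z^2/n .
$$

These prove $\phi_\circ''\le2$ and the bounds on $R$ and $\psi'$.

Next, $z\psi=z^2(1-\bar\alpha)\le z^2/4$. For $1\le z^2\le n/10$ we have $1-\bar\alpha=(z^2-2R)/(n+z^2)\ge cz^2/n$. By monotonicity, $1-\bar\alpha\ge c$ for larger $|z|$.

If $z^2\le n/2$, then (4) gives $z^2\varsigma^2\le\frac23\bar\alpha$ and $z^2\varsigma\le C\sqrt n$. If $z^2\ge n/2$, the log-density of $\alpha$ has slope at most $2n/3-r\le-z^2/6$. Then $\alpha-a$ is stochastically dominated by an exponential variable of rate $z^2/6$, so $\varsigma^2\le72/z^4$. In both cases $\phi_\circ''\ge\frac14$, and

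$$
(R')^2/R=z^2R(\bar\alpha-a)^2\le3\bar\alpha z^2\varsigma\le C\sqrt n .\qquad∎
$$

### B.4 Proof of Lemma 4.4

Let $V=-\log h$ and let $B$ be the complement of $J$. For $X\sim\pi_\omega$, define

$$
\mathcal V(\omega)=\mathbb EV(X)-\operatorname{Ent}(X_B\mid X_J)+\tfrac12\sum_{i\in B}\operatorname{Var}X_i .
$$

This is finite because $h$ is bounded and compactly supported.

Couple $X\sim\pi_\omega$ and $Y\sim\pi_{\omega'}$ as follows. Draw $X_J$ and $Y_J$ independently. Given them, couple the conditional laws of $X_B$ and $Y_B$ optimally for the quadratic cost. Put $Z_t=(1-t)X+tY$. The chain rule and McCann's theorem give

$$
\begin{aligned}
\operatorname{Ent}Z_t&\ge\operatorname{Ent}(Z_t\mid Y_J)\\
&\ge\operatorname{Ent}X_J+|J|\log(1-t)+(1-t)\operatorname{Ent}(X_B\mid X_J)+t\operatorname{Ent}(Y_B\mid Y_J).
\end{aligned}
$$

By convexity, $\mathbb EV(Z_t)\le(1-t)\mathbb EV(X)+t\,\mathbb EV(Y)$. Nonnegativity of relative entropy shows that $\mathbb E(V+\Phi_\omega)(Z_t)-\operatorname{Ent}Z_t$ is smallest at $t=0$. Dividing its increment by $t$ and letting $t\to0$,

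$$
0\le\big[\mathbb EV(Y)-\operatorname{Ent}(Y_B\mid Y_J)\big]-\big[\mathbb EV(X)-\operatorname{Ent}(X_B\mid X_J)\big]+|J|+\mathbb E[\nabla\Phi_\omega(X)\cdot(Y-X)].
$$

The last term equals $F\cdot(m'-m)+\sum_i\operatorname{Cov}(\phi_{\omega_i}'(X_i),Y_i-X_i)$.

For $i\in J$, the covariance is nonpositive, by independence and monotonicity of $\phi'_{\omega_i}$. For $i\in B$, it equals

$$
\tfrac12\big[\operatorname{Var}Y_i-\operatorname{Var}X_i-\operatorname{Var}(Y_i-X_i)\big]-\operatorname{Cov}(\psi(X_i),Y_i-X_i),
$$

which is at most $\frac12[\operatorname{Var}Y_i-\operatorname{Var}X_i+v_i]$. Therefore

$$
F\cdot(m-m')\le\mathcal V(\omega')-\mathcal V(\omega)+|J|+\tfrac12\sum_{i\in B}v_i .
$$

Summing around the cycle proves (i).

For (ii), repeat the argument on $\mathbb R^J$, with $B$ empty and $h$ replaced by the log-concave function $\int h\prod_{i\notin J}k_\circ(z_i)\,dz_i$. ∎

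### B.5 Proof of Lemma 4.5

**Step 1: moments.** For $i\in A$ we have $F_i=\alpha_im_i$, and BL gives $\alpha_i\mathbb E_\omega z_i^2\le1+\alpha_im_i^2$.

For $i\notin A$, applying BL to exponential tilts gives $\mathbb E_\omega e^{t(z_i-m_i)}\le e^{2t^2}$. Also $F_i=m_i-\mathbb E_\omega\psi(z_i)$ and $|\psi'|\le1$. So Lemma 4.3 and BL yield

$$
|\mathbb E_\omega\psi(z_i)-\psi(m_i)|\le C\min\Big(1,\frac{1+m_i^2}n\Big),\qquad v_i\le C\min\Big(1,\frac{1+m_i^4}{n^2}\Big)\le\frac C{n^2}+\frac{Cm_i^2}n. \tag{5}
$$

They also give $r_i:=\mathbb E_\omega R(z_i)\le Ce^{-c_0n}+Cm_i^2\mathbf 1\{m_i^2>n/40\}$, provided $c_0$ was chosen small enough. In both cases (K) and (S), therefore,

$$
T:=\sum_{i\in A}\alpha_i\mathbb E_\omega z_i^2\le|A|+Q,\qquad\varrho:=\sum_{i\notin A}r_i\le C(Q+\eta). \tag{6}
$$

**Step 2: integration by parts over states.** For $i\notin A$, let $\omega^i$ be $\omega$ with its $i$th entry replaced by $a$. Then $G_{\omega^i}(0)=r_iG_\omega(0)$. For $i\in A$,

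$$
\alpha_i\partial_{\alpha_i}\log G_\omega(0)=\tfrac12\big(n-n\alpha_i-\alpha_i\mathbb E_\omega z_i^2\big),
$$

and $G_\omega(0)\to0$ as $\alpha_i\to0$. Let $D$ be the sum of these derivatives over $i\in A$, so that $D\ge\frac n8|A|-\frac T2$. Put $\mathcal D=\sum_{i\in A}\alpha_i\partial_{\alpha_i}$. Integrating each $\alpha_i$ over $(0,a]$ gives

$$
\mathbb E_\Pi[Du+\mathcal Du]=\mathbb E_\Pi\sum_{i\notin A}r_i\,u(\omega^i) \tag{7}
$$

for every bounded $u$ that is $C^1$ in the $\alpha_i$ with each $\alpha_i\partial_{\alpha_i}u$ bounded. All functions of the state used below are bounded, because $\mathcal S$ is compact. Taking $u=1$ and using (6),

$$
n\,\mathbb E_\Pi|A|\le C(\mathbb E_\Pi Q+\eta). \tag{8}
$$

**Step 3: a common form for the two cases.** We construct a vector $\xi(\omega)$ and a number $W(\omega)\ge Q(\omega)/40$ such that, for all states,

$$
\sum_i\mathcal C_i(\xi)\le e+e'+e'',\qquad F\cdot\xi\ge cW-C\eta,\qquad\bar F\cdot\xi\le0, \tag{9}
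$$

where $e=C(|A|+\eta+n^{-1/3}W)$.

*Case (K).* Take $\xi=m$ and $W=\sum_{i\in A}\alpha_im_i^2+\sum_{i\notin A}m_i^2$. The first inequality follows from Lemma 4.4(i) and (5). For $i\notin A$, (5) and $z\psi\le z^2/4$ give

$$
F_im_i\ge\tfrac34m_i^2-C|m_i|\big(1/n+|m_i|/\sqrt n\big)\ge\tfrac12m_i^2-C/n^2,
$$

which proves the second. The third is the KKT condition, since $m\in\mathcal S$. The same estimates give $|F|^2\le C(W+\eta)$.

*Case (S).* Let $A^+=A\cup\{i:|m_i|>n^{1/3}\}$, and take

$$
\xi_i=(m_i-F_i)\mathbf 1\{i\in A^+\},\qquad W=\sum_{i\in A}\alpha_im_i^2+\sum_{i\in A^+\setminus A}\min(m_i^4/n,m_i^2).
$$

Then $|A^+|\le|A|+n^{-1/3}W$. The third inequality holds because $\bar F=0$.

For $i\in A$, we have $F_i\xi_i=\alpha_i(1-\alpha_i)m_i^2\ge\alpha_im_i^2/4$. For $i\in A^+\setminus A$, Lemma 4.3 and (5) give $F_i/m_i\ge\frac12$ and $\xi_i/m_i\ge c\min(m_i^2/n,1)$. This proves the second inequality.

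For the first, write $m_i=\xi_i+F_i+\zeta_i$. On $A^+$ we have $\zeta_i=0$. Off $A^+$ we have $|\zeta_i|=|\mathbb E_\omega\psi(z_i)|\le C$, because $|m_i|^3\le n$. Hence

$$
\mathcal C_i(m)-\mathcal C_i(\xi)=\sum_{\rm cyclic}\Big[\tfrac12(F_i-F_i')^2+\zeta_i'(F_i'-F_i)\Big]\ge-C .
$$

Apply Lemma 4.4(ii) with $J$ the union of the three sets $A^+$. All three vectors $\xi$ vanish outside $J$, so the first inequality follows.

**Step 4: averaging.** Put $\bar\xi=\mathbb E_\Pi\xi$, so that $\bar F\cdot\bar\xi\le0$. We average the first inequality of (9) in three ways.

First, draw all three states independently from $\Pi$. This gives $\mathbb E_\Pi[F\cdot\xi]\le\mathbb E_\Pi e$, and so $\mathbb E_\Pi W\le C(\mathbb E_\Pi|A|+\eta)$. Together with (8),

$$
\mathbb E_\Pi|A|\le C\eta/n,\qquad\mathbb E_\Pi W+\mathbb E_\Pi e\le C\eta .
$$

For small $\varepsilon_0$ and large $n$ it follows that $\Pi(o)\ge\frac12$. Hence $W(o)+e(o)\le C\eta$.

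Second, fix $\omega$ and average over $\omega'$ and $\omega''$:

$$
F\cdot\xi-F\cdot\bar\xi+2\,\mathbb E_\Pi[F\cdot\xi]-\bar F\cdot\bar\xi-\bar F\cdot\xi\le e+C\eta .
$$

By (9), the function $F\cdot\bar\xi+e+C\eta$ is therefore nonnegative. Its mean is $O(\eta)$ and $\Pi(o)\ge\frac12$, so $F(o)\cdot\bar\xi\le C\eta$.

Third, fix $\omega$, set $\omega'=o$ and average over $\omega''$:

$$
F\cdot(\xi-\xi(o))+F(o)\cdot(\xi(o)-\bar\xi)+\mathbb E_\Pi[F\cdot\xi]-\bar F\cdot\xi\le e+C\eta .
$$

Consequently $cW\le F\cdot\xi(o)+e+C\eta$.

In case (K), $|\xi(o)|^2=W(o)\le C\eta$, so $F\cdot\xi(o)\le C\sqrt{(W+\eta)\eta}$. In case (S), $W(o)\le C<n^{1/3}$, so $A^+(o)$ is empty and $\xi(o)=0$. In both cases $W\le C(|A|+\eta)$. ∎

### B.6 Proof of Lemma 4.6

Fix a state. Then $\Delta=\mathbb E_\omega\partial_b^2\Phi_\omega-\operatorname{Var}_\omega\partial_b\Phi_\omega$. Define

$$
\Lambda(\Gamma)=\operatorname{Cov}_\omega(\partial_b\Phi_\omega,\Gamma)-\mathbb E_\omega\partial_b\Gamma .
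$$

Apply BL to $t\,\partial_b\Phi_\omega+\Gamma$ for all real $t$. The resulting nonnegative quadratic in $t$ gives $\Delta\ge0$ and

$$
\Lambda(\Gamma)^2\le\Delta\;\mathbb E_\omega\sum_i(\partial_i\Gamma)^2/\phi_{\omega_i}''. \tag{10}
$$

Since $\partial_b\Phi_\omega$ is bounded on $\mathcal S$, we have $\Lambda(e^{tb\cdot z})\ne0$ for large $t$. Hence $\Delta>0$.

Let $\gamma(\omega)=b\cdot(F(\omega)-F(o))$. Differentiation gives $\mathcal D\gamma=-\Lambda(\frac12\sum_{i\in A}\alpha_iz_i^2)$, so (10) yields

$$
(\mathcal D\gamma)^2\le\Delta T .
$$

For $i\notin A$, put $\delta_i=\gamma(\omega^i)-\gamma(\omega)$. Since $\Phi_{\omega^i}=\Phi_\omega-\log R(z_i)$, we have $r_i\delta_i=\Lambda(R(z_i))$. Apply (10) to $\Gamma=\sum_{i\notin A}\delta_iR(z_i)$ and use $(R')^2\le C\sqrt nR$. This gives

$$
\sum_{i\notin A}r_i\delta_i^2\le C\sqrt n\,\Delta .
$$

Now take $u=\gamma^2$ in (7). Using $|2\gamma\,\mathcal D\gamma|\le T\gamma^2+\Delta$ and $\gamma(\omega^i)^2\le2\gamma^2+2\delta_i^2$,

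$$
\mathbb E_\Pi[(D-T-2\varrho)\gamma^2]\le C\sqrt n\,\mathbb E_\Pi\Delta .
$$

We have $\gamma(o)=0$. For every other state, (6) and Lemma 4.5 give

$$
D-T-2\varrho\ge\tfrac n8|A|-C(|A|+\eta)\ge\tfrac n{16},
$$

once $\varepsilon_0$ is small and $n$ is large. Therefore

$$
\operatorname{Var}_\Pi(b\cdot F)\le\mathbb E_\Pi\gamma^2\le Cn^{-1/2}\,\mathbb E_\Pi\Delta<\mathbb E_\Pi\Delta,
$$

and (2) completes the proof. ∎

### B.7 Proof of Theorem 4.7

**(a)** For small $c$, the condition $1\le d\le c\nu^3$ forces $n$ to be large and $d/n^2\le\varepsilon_0n$. By Lemma 4.6, $\nabla^2\log G\prec0$ at every KKT point. Let

$$
\mathcal P(\mu)=\operatorname{proj}_{\mathcal S}\big(\mu+\tau\nabla\log G(\mu)\big),\qquad0<\tau<1/\max_{\mathcal S}\|\nabla^2\log G\| .
$$

The fixed points of $\mathcal P$ are the KKT points. Each step increases $\log G$ by at least $|\mathcal P\mu-\mu|^2/2\tau$, so every orbit accumulates at a fixed point.

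Near a fixed point, $\|I+\tau\nabla^2\log G\|<1$ and the projection is nonexpansive, so $\mathcal P$ is a contraction there. Thus every orbit converges, and the basins of attraction are disjoint relatively open sets covering $\mathcal S$. Since $\mathcal S$ is connected, there is exactly one.

**(b)** Use (3) with $p\propto(1+z^2/n)^{-n/2}$, $\phi=-\log p$, $\kappa^2=10$, and $w(x)=x$ on $[0,\varepsilon]$. Then $q=1$ and $K_\delta$ is a polytope. All $O(\cdot)$ terms below have absolute constants.

Since $|z(u)|\le\varepsilon$ and $\phi'(z)=nz/(n+z^2)$,

$$
L'=\mathbb E\phi',\qquad L''=\operatorname{Var}\phi'-\mathbb E\phi''=-1+O(\varepsilon^2),\qquad M'=\operatorname{Cov}(z,\phi')-1=-1+O(\varepsilon^2).
$$

Also $L'(0)>0>L'(\varepsilon)$, so $L$ has an interior maximizer $u_*$. With $M_*=M(u_*)$,

$$
L(u)-L(u_*)=-\tfrac12\big(1+O(\varepsilon^2)\big)\big(M(u)-M_*\big)^2. \tag{11}
$$

At $u_*$ we have $\mathbb E\phi'=0$, so $M_*=\mathbb E[z^3/(n+z^2)]=O(\varepsilon^3)$. The variable $x/\varepsilon$ has density $2y(1+O(\varepsilon^2))$ on $[0,1]$. The third central moment of the density $2y$ is $-1/135$. Hence

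$$
M_*=-\frac{\varepsilon^3}n\Big(\frac1{135}+O(\varepsilon^2)\Big).
$$

Take $N=\lceil36n/(\kappa M_*)^2\rceil$, and define

$$
s(\mu)=-\mathbb EY/\sqrt n,\qquad s_0=\kappa|M_*|\sqrt{N/n}=6+O(1/n).
$$

The range of $M$ is an interval containing $[M_*,0]$. So every attainable value of $s$ is attained with equal coordinates, and all of $[0,6]$ is attainable. By (11) and Cauchy–Schwarz,

$$
\max_{s(\mu)=s}\sum_j\big(L(\mu_j)-L(u_*)\big)=-\big(1+O(\varepsilon^2)\big)\frac{n(s-s_0)^2}{20}.
$$

Since $|\phi'|\le\sqrt n/2$, Jensen's inequality and Hoeffding's lemma give

$$
|\log\mathbb Ep(Y)-\log p(\mathbb EY)|\le\log\mathbb Ee^{\sqrt n|Y-\mathbb EY|/2}\le\log2+n\kappa^2\varepsilon^2/32 .
$$

Up to an additive constant independent of $s$, therefore,

$$
-\frac2n\log\max_{s(\mu)=s}H=\big(1+O(\varepsilon^2)\big)\frac{(s-s_0)^2}{10}+\log(1+s^2)+O(\varepsilon^2+1/n).
$$

By (1), the minima of $U$ on $s\le2$ and $s\ge2$ are $U(1)=3.193\ldots$ and $U(3)=3.202\ldots$, while $U(2)=3.209\ldots$. So for a small absolute $\varepsilon$ and all $n\ge n_0$, the function $H$ has a barrier at $s=2$. Step 1 of B.1 gives $d_0=2N+1\le Cn^3$.

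For $2\le n\le n_0$, Steps 2 and 3 of B.1 give a barrier for each $n$. It persists for nearby $n$ with the same $w$, $\kappa$ and $N$. By compactness, $d_0$ is bounded on this range. For a Student kernel, these bodies can be replaced by inscribed polytopes: sufficiently close approximation changes each fiber in $(x,v)$ uniformly little while retaining the slab constraint on $x_0$, so the three maxima defining the barrier change arbitrarily little, uniformly in $g$ and $\theta$. ∎

### B.8 Proof of Theorem 4.8

Let $K$ be the smallest axis-parallel box containing $\mathcal S$. By Assumption 1, $\partial_iG>0$ when $\mu_i\le\min_{\mathcal S}x_i$, and $\partial_iG<0$ when $\mu_i\ge\max_{\mathcal S}x_i$. So the stationary points in $\mathbb R^d$ are exactly the KKT points on $K$.

If $d\le e^{c_0\nu}$, case (S) of Lemma 4.6 applies at each of them. The argument of B.7(a), with $K$ in place of $\mathcal S$, shows that there is exactly one. Since $G$ is positive and vanishes at infinity, it is the global maximizer. At that point $\nabla^2G=G\,\nabla^2\log G\prec0$. ∎
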